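\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathrm{R}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\SFL}{S_{\mathrm{FL}}}

\title{Why Does Top-$k$ Selection Miss Modes?\\
A Short Proof of the Interaction Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping the $k$ highest-scoring training points can waste budget on duplicates. Bai and
Zhi (2026) quantify the waste when the pool consists of equal modes. Against greedy
coverage, a symmetric score loses exactly $\rho\,\delta_N(k)$ in expectation, and a
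non-coordinated random score loses at least that much. We give a simpler, self-contained
proof.

\emph{The exact gap} follows from one identity: the regret of a set is proportional to the
smaller of its number of repeats and its number of missed modes. This settles optimality,
the sign of the gap and its positivity range together, with no lemmas and no case analysis.

\emph{The lower bound} follows from one exchange of points, which shows that a random mode
is at least as likely to be missed as a random set of the same size. This replaces an
iterated pooling and majorization argument. It also handles noise that reorders the modes,
which the earlier argument does not.

\emph{The scope} is the hard latent-mode model, for all pool sizes and budgets, including
the cases of equality.
\end{abstract}

\section{Introduction}

Scores such as Data Shapley \citep{ghorbani2019} and influence \citep{koh2017} rate
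training points one at a time. A selector that keeps the top $k$ therefore has no way to
notice that two of its picks are copies of each other. \citet{bai2026} compute the cost of
this in a pool of $r$ modes with $m$ interchangeable points each. Their main result, the
\emph{interaction gap} (their Theorem~2), gives the exact expected regret of a symmetric
score and the budgets at which it is positive. Their Proposition~3 states that the same
quantity is a lower bound for a large class of random scores.

We ask how little is needed to prove these statements. For the first, it is enough to know
when a set can both repeat a mode and miss one. For the second, it is enough to know what
happens when one point of a set is exchanged for another.

\paragraph{Contributions.}
\begin{itemize}\itemsep2pt
\item \textbf{The exact gap, without cases (\S\ref{sec:exact}).} The earlier proof uses two
preliminary lemmas and treats four budget ranges and the case $m=1$ separately. Ours is two
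paragraphs built on identity~\eqref{eq:regret}. The greedy step and the hypergeometric
count are the same in both proofs. The saving is the rest of the argument.
\item \textbf{The lower bound, without majorization (\S\ref{sec:lower}).} The earlier
argument reduces to tiered scores, proves a pooling lemma, passes to a limit of repeated
poolings, and appeals to Schur-convexity. We apply one four-point inequality to one extremal
set. The reduction to tiers is not valid for general noise (Remark~\ref{rem:tiers}), so this
also completes the proof of the bound.
\end{itemize}

\paragraph{Roadmap.} \S\ref{sec:model} fixes the model. \S\ref{sec:gap} proves the gap and
the lower bound, and \S\ref{sec:related} credits the ideas used. The appendices contain the
four-point computation and the equality case, both needed only for the lower bound. No
outside result is used beyond elementary probability and calculus.

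\section{Risk is a count of missed modes}\label{sec:model}

\noindent\emph{Aim of this section.} We recall the equal-mode instance of \citet{bai2026}
and the two selectors being compared.

The pool $P=P_1\sqcup\dots\sqcup P_r$ has $r$ \textbf{modes} of size $m$, so $|P|=N=rm$.
Point $i$ lies in mode $j(i)$. Let $\cov(S)$ be the number of modes that $S\subseteq P$
meets. Each missed mode costs $\rho>0$, so the \textbf{risk} is
\[
\R(S)=\rho\,\big(r-\cov(S)\big).
\]

\paragraph{Selectors.} Fix a budget $1\le k\le N$. \emph{Greedy coverage} builds $\SFL$ in
$k$ steps, each adding a new point that lowers $\R$ the most. Given scores $(v_i)_{i\in P}$,
the \emph{top-$k$ set} $S_v$ consists of the $k$ highest-scoring points, with ties broken
uniformly at random.

\paragraph{Symmetric valuations.} The symmetries of the instance are the permutations
$\sigma$ of $P$ that map modes onto modes. A valuation is \textbf{symmetric} if
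$v_{\sigma(i)}=v_i$ for every such $\sigma$. Any score computed from the instance without
reference to the names of points or modes has this property. Examples are leave-one-out,
Data Shapley, and leverage in the block geometry.

\paragraph{Notation.} A $k$-set is a subset of $P$ of size $k$. Put
\[
\mu=\frac{\binom{N-m}{k}}{\binom Nk}=\prod_{t=0}^{k-1}\Big(1-\frac m{N-t}\Big),\qquad
m_\star(k)=r(1-\mu),\qquad
\delta_N(k)=\min(k,r)-m_\star(k).
\]

\section{The interaction gap}\label{sec:gap}

\noindent\emph{Aim of this section.} \S\ref{sec:exact} contains the whole proof of the main
theorem. \S\ref{sec:lower} treats random scores, and \S\ref{sec:scope} compares the result
with the original statement.

\subsection{Symmetric scores and the exact gap}\label{sec:exact}

\begin{theorem}[interaction gap; \citealp{bai2026}, Theorem~2]\label{thm:gap}
Greedy coverage covers $\min(k,r)$ modes and minimizes $\R$ among $k$-sets. If $v$ is
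symmetric, then $v$ is constant, $S_v$ is a uniform $k$-set, $\E\,\cov(S_v)=m_\star(k)$, and
\[
\E\,\R(S_v)-\R(\SFL)=\rho\,\delta_N(k)\ \ge\ 0 .
\]
The gap is positive if and only if
\begin{equation}
m\ge2\quad\text{and}\quad 2\le k\le N-m. \tag{$*$}\label{eq:range}
\end{equation}
As $N\to\infty$ with $k$ and $r$ fixed, $m_\star(k)\to r\big(1-(1-1/r)^k\big)$, and
$\delta_N(k)$ tends to $\min(k,r)$ minus this limit.
\end{theorem}

\begin{proof}
Only points of uncovered modes lower $\R$, so greedy enters a new mode as long as one is
left, and it covers $\min(k,r)$. Hence every $k$-set $S$ satisfies
\begin{equation}
\R(S)-\R(\SFL)=\rho\,\min\big\{\underbrace{k-\cov(S)}_{\text{repeats}},\
\underbrace{r-\cov(S)}_{\text{missed modes}}\big\}\ \ge\ 0 .
\label{eq:regret}
\end{equation}
This is positive exactly when $S$ contains two points of one mode and lies among the $N-m$
points outside another. Such a $k$-set exists if and only if \eqref{eq:range} holds.

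Symmetries carry any point to any other, so $v$ is constant and $S_v$ is uniform. It misses
each mode with probability $\mu$, which gives $\E\,\cov(S_v)=m_\star(k)$ and the value of the
gap. Every $k$-set has positive probability, so by \eqref{eq:regret} the gap is positive
exactly under \eqref{eq:range}. Each factor of $\mu$ tends to $1-1/r$, which gives the limits.
\end{proof}

The two counts in \eqref{eq:regret} also explain why the gap is small at both ends of the
budget range. \citet[Corollary~2]{bai2026} state the next bounds in the limit $N\to\infty$.

\begin{corollary}[small and large budgets]\label{cor:size}
For every $N$ and $k$, we have $\delta_N(k)\le\binom k2/r$ and $\delta_N(k)\le r(1-1/r)^k$.
\end{corollary}

\begin{proof}
Take $S$ uniform in \eqref{eq:regret}. The number of repeats is at most the number of
same-mode pairs in $S$, and two distinct random points share a mode with probability at most
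$1/r$. The number of missed modes has mean $r\mu\le r(1-1/r)^k$.
\end{proof}

\subsection{Extension: non-coordinated scores}\label{sec:lower}

\noindent\emph{Aim of this subsection.} We show that independent noise, however its law
varies between modes, cannot improve on uniform sampling.

\begin{definition}[non-coordinated scores; \citealp{bai2026}]\label{def:nc}
A random score is \emph{non-coordinated} if $v_i=c_{j(i)}+\varepsilon_i$, where
$c=(c_1,\dots,c_r)$ is an arbitrary random vector and, given $c$, the $\varepsilon_i$ are
independent, atomless, and identically distributed within each mode.
\end{definition}

This includes mode-constant scores with uniform tie-breaking: take the $\varepsilon_i$
uniform on an interval shorter than every nonzero difference between the $c_j$.

\begin{proposition}[lower bound; cf.\ \citealp{bai2026}, Proposition~3]\label{prop:lower}
Every non-coordinated score satisfies $\E\,\cov(S_v)\le m_\star(k)$, and hence
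$\E\,\R(S_v)-\R(\SFL)\ge\rho\,\delta_N(k)$. If \eqref{eq:range} fails, equality always holds.
Under \eqref{eq:range}, equality holds if and only if, almost surely, all modes have the same
score law given $c$. When the modes share one noise law, this means $c_1=\dots=c_r$ almost
surely.
\end{proposition}

By conditioning on $c$, we may assume from now on that the scores are independent, with a
continuous distribution function $F_j$ on mode $j$. For $A\subseteq P$ write
\[
p(A)=\Pr[S_v\cap A=\emptyset].
\]
This depends only on how many points $A$ has in each mode. The lemma below says that two
points are, on average, more easily missed together when they share a mode. The bound needs
only its conclusion $D\ge0$.

\begin{lemma}[exchange inequality]\label{lem:exchange}
Let $2\le k\le N-2$. Let $x,x'\in P_a$ and $y,y'\in P_b$ be four distinct points, let $O$ be
the rest of the pool, and let $B\subseteq O$. Then for every real $t$,
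\[
D:=p(B\cup\{x,x'\})+p(B\cup\{y,y'\})-2\,p(B\cup\{x,y\})
\ \ge\ |F_a(t)-F_b(t)|^3\,\Pr[E_t]\ \ge\ 0,
\]
where $E_t$ is the event that exactly $k-2$ points of $O$ score above $t$ and none of these
is in $B$. \textup{(Proof: App.~\ref{app:exchange}.)}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
If \eqref{eq:range} fails, all $k$-sets are optimal by \eqref{eq:regret}, so assume
\eqref{eq:range}. We claim that every $m$-set $A$ satisfies
\begin{equation}
\phi(A):=p(A)-\frac1m\sum_{i\in A}p(P_{j(i)})\ \le\ 0 .
\label{eq:phi}
\end{equation}
Among the $m$-sets maximizing $\phi$, choose $A$ with as many points as possible in a single
mode, say $P_a$. Suppose $A\ne P_a$. Then $A=B\cup\{x,y\}$ with $|B|=m-2$, $x\in P_a$,
$y\in P_b$ and $b\ne a$. Since $A$ contains neither mode entirely, there are
$x'\in P_a\setminus A$ and $y'\in P_b\setminus A$. The sums in the definition of $\phi$
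cancel, giving
\begin{equation}
\phi(B\cup\{x,x'\})+\phi(B\cup\{y,y'\})-2\phi(B\cup\{x,y\})=D\ \ge\ 0 .
\label{eq:second}
\end{equation}
So $B\cup\{x,x'\}$ is also a maximizer, and it has more points in $P_a$ than $A$ does. This
is a contradiction. Thus $A=P_a$ and $\max\phi=\phi(P_a)=0$, as claimed.

Now average \eqref{eq:phi} over all $m$-sets. Whatever $S_v$ is, the fraction of $m$-sets
disjoint from it is $\binom{N-k}{m}/\binom Nm=\mu$. Therefore
\begin{equation}
\mu\ \le\ \frac1r\sum_{j=1}^r p(P_j)=1-\frac{\E\,\cov(S_v)}r,
\label{eq:average}
\end{equation}
which is the bound. The equality case is proved in App.~\ref{app:equality}.
\end{proof}

\subsection{Scope and qualifications}\label{sec:scope}

\noindent\emph{Aim of this subsection.} We record two differences from the original
treatment of the lower bound, and where the hypotheses are used.

\begin{remark}[noise can reorder the modes]\label{rem:tiers}
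Appendix~D of \citet{bai2026} takes the per-mode counts of $S_v$, given $c$, to have the law
produced by a mode-constant score with uniform tie-breaking. This can fail. Let $r=m=k=2$ and
$c=(1,0)$, with standard Gaussian noise. The count vectors $(2,0)$ and $(0,2)$ then have
positive and unequal probabilities. A mode-constant score gives them either equal
probabilities or probabilities $0$ and $1$. The proof above needs no such reduction.
\end{remark}

\begin{remark}[the equality clause]
The original statement has equality exactly when the $c_j$ are equal. That is correct for a
common noise law, and Proposition~\ref{prop:lower} includes it. If the noise law may vary
between modes, a constant can be moved between $c_j$ and the noise, so the condition has to
be placed on the score laws.
\end{remark}

\paragraph{Where the hypotheses enter.} Equal mode sizes make every mode an $m$-set, which is
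what \eqref{eq:phi} and \eqref{eq:average} use. Independence is used in
Lemma~\ref{lem:exchange}. Examples in \citet[Remarks~1 and~2]{bai2026} show that neither
hypothesis can simply be dropped.

\section{Related work}\label{sec:related}

\paragraph{Selection by data value.} The model and the statements are due to
\citet{bai2026}, whose arguments are the only earlier ones we know for them.
\citet{wang2024} show that Data Shapley need not beat random selection without assumptions
on the utility, and \citet{tian2026} study when it can be made effective. The $(1-1/e)$
guarantee for greedy coverage \citep{nemhauser1978}, quoted in the original theorem, is
implied here by exact optimality.

\paragraph{Occupancy and unequal-probability sampling.} The formula for $m_\star(k)$ is the
classical hypergeometric occupancy count. For independent draws with replacement,
\citet{wong1973} proved by majorization that equal probabilities maximize the number of
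distinct outcomes in the stochastic order; see \citet{malinovsky2025} for a short account.
Proposition~\ref{prop:lower} is an analogue, in expectation, for samples formed by ranking
independent variables. Such samples are known as order samples \citep{rosen1997}.

\paragraph{Two-sample rank tests.} The closest precedent for Lemma~\ref{lem:exchange} is due
to \citet{lehmann1951}. For independent pairs drawn from continuous laws $F$ and $G$, he
showed that one pair lies entirely above the other with probability
$\frac13+\int(F-G)^2\,d(F+G)$. This gives the case $r=m=k=2$ of
Proposition~\ref{prop:lower}. Our lemma carries out his computation inside a window set by
the other scores.

\paragraph{Exchange arguments.} Moving a maximizer to an extreme point by convexity along
two-coordinate exchanges is a standard device, familiar from pipage rounding
\citep{ageev2004}. What we add is its application to the miss probabilities of $m$-sets.

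\section{Limitations and conclusion}

We treat only hard modes of equal size and cost. The soft-mode extension and the experiments
of \citet{bai2026} are separate from their main theorem and are not revisited. Their proof of
the exact gap was already elementary, so the gain there is economy. The gain for the lower
bound is a finite argument that covers the whole stated class of scores.

Both results come down to a comparison of sets. A selection loses to greedy exactly when it
has both a repeat and a miss. Under independent scores, whole modes are missed at least as
often, on average, as arbitrary sets of their size.

\appendix
\section*{\centering Appendix}

Throughout, the scores are independent with continuous distribution functions
$F_1,\dots,F_r$, so there are almost surely no ties.

\section{Proof of the exchange inequality}\label{app:exchange}

\paragraph{Reduction to four points.} Let $Z_i=\one[i\notin S_v]$. Expanding the product
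gives
\[
D=\E\big[\one[S_v\cap B=\emptyset]\,(Z_x-Z_y)(Z_{x'}-Z_{y'})\big].
\]
The product vanishes unless exactly two of the four points are selected. In that case
$S_v\cap O$ is the set $T$ of the $k-2$ best points of $O$. Hence
\[
D=\E\big[\one[T\cap B=\emptyset]\,W\big],\qquad
W=\E\big[(Z_x-Z_y)(Z_{x'}-Z_{y'})\bigm|(v_i)_{i\in O}\big].
\]
Let $u>\ell$ be the $(k-2)$th and $(k-1)$th largest scores in $O$, with $u=\infty$ if $k=2$
and $\ell=-\infty$ if $k=N-2$. Write $F=F_a$, $G=F_b$, $\bar F=1-F$, $\bar G=1-G$ and
$\Delta=F-G$. On $E_t$ we have $T\cap B=\emptyset$ and $\ell\le t<u$. So it suffices to show
that $W\ge|\Delta(t)|^3$ for every $t\in[\ell,u]$, which also gives $W\ge0$.

\paragraph{The four-point computation.} A given pair $\{i,i'\}$ of the four points is left
out, and the other pair $\{h,h'\}$ is selected, exactly when
$\max(\ell,v_i,v_{i'})<\min(u,v_h,v_{h'})$. Conditioning on the left side shows that this has
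probability
\[
L(\ell)U(\ell)+\int_\ell^u U\,dL,\qquad\text{where }
L(s)=\Pr[v_i,v_{i'}\le s],\quad U(s)=\Pr[v_h,v_{h'}>s].
\]
In $W$, the choices $(L,U)=(F^2,\bar G^2)$ and $(G^2,\bar F^2)$ each have coefficient $1$,
and $(FG,\bar F\bar G)$ has coefficient $-2$. The chain rule applies because $F$ and $G$ are
continuous and monotone. Using $F\bar G-G\bar F=\Delta$, we get
\[
W=\Delta(\ell)^2+\int_\ell^u 2\Delta\,(\bar G\,dF-\bar F\,dG).
\]
The integrand can be written in two ways:
\[
2\Delta\,(\bar G\,dF-\bar F\,dG)
=d(\bar G\Delta^2)+3\Delta^2\,dG
=d(\bar F\Delta^2)+3\Delta^2\,dF .
\]
Use the first form on $[\ell,t]$ and the second on $[t,u]$, and drop the nonnegative terms
$3\Delta^2dG$ and $3\Delta^2dF$. Since $\bar G-\bar F=\Delta$,
\[
W\ \ge\ G(\ell)\Delta(\ell)^2+\Delta(t)^3+\bar F(u)\Delta(u)^2\ \ge\ \Delta(t)^3 .
\]
Swapping $F$ and $G$ leaves $W$ unchanged, so $W\ge|\Delta(t)|^3$. \qed

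\section{The case of equality}\label{app:equality}

Assume \eqref{eq:range}. If all the $F_j$ are equal, then $S_v$ is uniform and
\eqref{eq:average} is an equality. Conversely, suppose \eqref{eq:average} is an equality.
Then $\phi$ vanishes on all $m$-sets, so by \eqref{eq:second} we have $D=0$ whenever
$|B|=m-2$.

Call $t$ a \emph{cut} if, with positive probability, exactly $k$ scores exceed $t$. Cuts
exist, because some rational almost surely separates the $k$th and $(k+1)$th largest scores.
Given a cut $t$, number the modes so that $F_1(t)\le\dots\le F_r(t)$. List the pool mode by
mode, and let $K$ be its first $k$ points. At least $k$ points have $F_{j(i)}(t)<1$, and at
least $N-k$ have $F_{j(i)}(t)>0$. So with positive probability the points scoring above $t$
are exactly those of $K$.

By \eqref{eq:range}, $K$ contains two points $x,x'$ of $P_1$ and no point of $P_r$. Choose
distinct $y,y'\in P_r$ and put $B=P_r\setminus\{y,y'\}$. Then $\Pr[E_t]>0$, and
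Lemma~\ref{lem:exchange} gives $F_1(t)=F_r(t)$. Thus at every cut the $F_j$ take a common
value, which lies in $(0,1)$.

Every $t$ at which all $F_j(t)$ lie in $(0,1)$ is a cut. The cuts therefore form the nonempty
open interval $\{t:0<F_j(t)<1\text{ for all }j\}$, and the $F_j$ agree on it. By continuity
their common value tends to $0$ at its left end and to $1$ at its right end, so they agree
everywhere.

Finally, restore the conditioning on $c$. The bound holds for each value of $c$, so equality
in expectation holds exactly when the conditional laws agree almost surely. Distinct
translates of one probability law are distinct, so for a common noise law this means
$c_1=\dots=c_r$ almost surely. \qed

\end{document}
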